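\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{array}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}

\title{\LARGE \bf A Single-Projection Convergence Proof for Compression-based Nash Equilibrium Seeking in Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
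\pagestyle{empty}

\begin{abstract}
This paper revisits distributed Nash equilibrium seeking with stochastically compressed messages. Existing analyses bound the consensus error and the decision error separately and then couple the two bounds. We give a simpler proof of the mean square convergence theorem of Huo, Chen, Ding, Dey, and Shi. A whole iteration of their algorithm is written as one projection of the joint error. Expanding one square and completing another yields a scalar inequality, valid for arbitrary positive step sizes, and iterating it proves the theorem. The proof quotes no convergence result, keeps the original step size conditions, and does not need bounded gradients.
\end{abstract}

\section{Introduction}
In an aggregative game, such as a market of energy consumers, the cost of a player depends on its own decision and on the average decision of the population. Without a coordinator, the players can reach a Nash equilibrium (NE) by combining gradient steps with a consensus protocol that tracks this average~\cite{koshal}.

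The tracking messages consume bandwidth and reveal private information. Ye et al.~\cite{ye} masked them with noise to obtain differential privacy (DP), at some cost in accuracy. Wang and Nedi\'c~\cite{wangnedic} retained exact convergence by gradually weakening the coupling between players. Wang and Ba\c{s}ar~\cite{wangbasar} obtained DP in distributed optimization from quantization. Huo et al.~\cite{huo} carried this approach over to games with the compression-based privacy-preserving distributed NE seeking (CP-DNES) algorithm. Their main convergence result~\cite[Theorem~1]{huo} states that CP-DNES reaches the exact NE in mean square, although the compression errors never vanish.

The proof in~\cite{huo} has three stages. It first shows that a weighted sum of the consensus errors is finite. This stage waits until the mixing matrix contracts, tunes a Young inequality to the contraction factor, and invokes the Robbins--Siegmund theorem~\cite{rs}. A second recursion is then derived for the decision error, and finally the two estimates are combined. Later works keep this division. Zhao et al.~\cite{zhao} treat coupling constraints through a consensus lemma and two supermartingale lemmas. Meng and Ma~\cite{meng} treat event-triggered communication in strictly monotone games, and pass their two recursions to an external convergence result for vector sequences.

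This paper shows that the theorem of Huo et al. needs neither a separate consensus analysis nor a coupling stage. We ask the consensus error to decay only at the rate that the game gives to the decision error. The Laplacian term is then free to absorb every coupling term at once. Table~\ref{tab: compare} lists the differences from the earlier proofs.

Several ingredients are known. Gadjov and Pavel~\cite[Lemma~4]{gadjov} stack the decisions with the disagreement and use the Laplacian to offset the cross term, for exact messages and a fixed consensus gain above a threshold. Joint Lyapunov functions are standard in two-time-scale stochastic approximation~\cite{doan}. Young inequalities with step-dependent weights appear in~\cite{huo,meng}, and our final scalar argument is classical~\cite{polyak}. What we add is the reduction of the whole iteration to one inequality, with no threshold on the step sizes and no weights in the Lyapunov function.

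\begin{table}[t]
\centering
\footnotesize
\caption{Structure of related convergence proofs}
\label{tab: compare}
\begin{tabular}{|c|c|c|c|}
\hline
Work & Consensus and & Waits for & Quoted \\
 & decision errors & small steps & limit theorem \\
\hline
\cite{huo} & Separate & Yes & Scalar \\
\hline
\cite{zhao}$^{\sharp}$ & Separate & Yes & Two scalar \\
\hline
\cite{meng}$^{\sharp}$ & Separate & Yes & Vector \\
\hline
Theorem~\ref{thm: main} & Joint & No & None \\
\hline
\end{tabular}

\smallskip
\parbox{0.95\linewidth}{$^{\sharp}$These works study almost sure convergence of event-triggered variants, in settings that we do not cover.}
\end{table}

The contributions are the following:
\begin{itemize}
\item[1)] We write CP-DNES as a single projection and derive one inequality for its joint error (\textbf{Lemma~\ref{lem: step}}).
\item[2)] We deduce the full convergence theorem of~\cite{huo}, in any dimension and without its gradient bound (\textbf{Theorem~\ref{thm: main}}).
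\item[3)] The same inequality covers compressors with relative error and gives almost sure convergence (\textbf{Corollary~\ref{cor: as}}).
\end{itemize}
The rate estimate and the DP bound of~\cite{huo} are separate statements and are not considered here.

\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\text{col}(\cdot)$ for a stacked vector, $\mathbf{1}$ for the all-ones vector of $\R^{N}$, and $\otimes$ for the Kronecker product. The Euclidean projection onto a nonempty closed convex set $\mathcal{K}$ is $\bP_{\mathcal{K}}$. It is nonexpansive, and on a product set it acts blockwise.

The players $\mathcal{N}=\{1,\dots,N\}$ communicate over a graph with weights $w_{ij}\geq 0$, which are positive exactly on the edges. Its Laplacian is given by $(Lv)_{i}=\sum_{j}w_{ij}(v_{i}-v_{j})$, and $\bL=L\otimes I_{n}$.

\section{Preliminaries and Problem Statement}
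Player $i$ selects $x_{i}$ from a nonempty compact convex set $\mathcal{X}_{i}\subset\R^{n}$ and pays $f_{i}(x_{i},h(\bx))$, where $\bx=\text{col}(x_{i})_{i\in\mathcal{N}}$ and $h(\bx)=\frac{1}{N}\sum_{i}x_{i}$. Put $\mathcal{X}=\prod_{i}\mathcal{X}_{i}$.

\begin{definition}
A profile $\bx^{*}\in\mathcal{X}$ is an NE if no player $i$ can lower its cost by moving within $\mathcal{X}_{i}$ while the other decisions stay fixed.
\end{definition}

The assumptions below are those of~\cite{huo}, with the same numbering.

\begin{assum}\label{as: graph}
The graph is connected and undirected, so that $w_{ij}=w_{ji}$.
\end{assum}

Let $\mathcal{S}=\{\bv\in\R^{Nn}: h(\bv)=0\}$. The projection onto this subspace is the linear map $\bP_{\mathcal{S}}[\bv]=\bv-\mathbf{1}\otimes h(\bv)$. By Assumption~\ref{as: graph}, $\bL$ is symmetric and positive semidefinite, with kernel $\{\mathbf{1}\otimes v: v\in\R^{n}\}$ and range $\mathcal{S}$. Hence there is $\lambda>0$ with
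\begin{equation}\label{eq: gap}
\bv^{\top}\bL\bv\geq\lambda\|\bv\|^{2},\quad\forall\bv\in\mathcal{S}.
\end{equation}

\begin{assum}\label{as: convex}
Each $f_{i}(x_{i},v)$ is continuously differentiable on $\mathcal{X}_{i}\times\R^{n}$, and each player's cost is convex in its own decision.
\end{assum}

Define $g_{i}(x_{i},v)=\nabla_{x_{i}}f_{i}(x_{i},v)+\frac{1}{N}\nabla_{v}f_{i}(x_{i},v)$. The gradient of player $i$'s cost in its own decision is then $\phi_{i}(\bx)=g_{i}(x_{i},h(\bx))$. We stack these maps as
\begin{align*}
G(\bx,\by)&=\text{col}(g_{i}(x_{i},y_{i}))_{i\in\mathcal{N}},\\
\Phi(\bx)&=\text{col}(\phi_{i}(\bx))_{i\in\mathcal{N}}=G(\bx,\mathbf{1}\otimes h(\bx)).
\end{align*}
As in~\cite{huo}, $\bx^{*}$ denotes the NE of the game.

\begin{assum}\label{as: mono}
Each $\phi_{i}$ is $L_{\phi}$-Lipschitz on $\mathcal{X}$. For some $m>0$ and all $\bx\in\mathcal{X}$, one has $(\bx-\bx^{*})^{\top}(\Phi(\bx)-\Phi(\bx^{*}))\geq m\|\bx-\bx^{*}\|^{2}$.
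\end{assum}

The players' first-order optimality conditions at $\bx^{*}$ add up to $(\bx-\bx^{*})^{\top}\Phi(\bx^{*})\geq0$. Therefore
\begin{equation}\label{eq: mono}
(\bx-\bx^{*})^{\top}\Phi(\bx)\geq m\|\bx-\bx^{*}\|^{2},\quad\forall\bx\in\mathcal{X}.
\end{equation}

\begin{assum}\label{as: lip}
For every $i$ and every $x_{i}\in\mathcal{X}_{i}$, the map $g_{i}(x_{i},\cdot)$ is $L_{g}$-Lipschitz on $\R^{n}$.
\end{assum}

\begin{assum}\label{as: bounded}
All the maps $g_{i}$ and $\phi_{i}$ are bounded.
\end{assum}

Assumption~\ref{as: bounded} is listed only for comparison with~\cite{huo} and will not be used. Our goal is to prove $\E[\|\bx_{k}-\bx^{*}\|^{2}]\to0$ for the iterates defined next.

\section{Algorithm Reformulation}
In CP-DNES~\cite{huo}, player $i$ keeps an estimate $y_{i,k}$ of the average decision and broadcasts a randomly compressed version $\mathcal{C}(y_{i,k})$. Let $\alpha_{k},\beta_{k}>0$ be deterministic step sizes and put $\gamma_{k}=\alpha_{k}\beta_{k}$. From a given point $y_{i,0}=x_{i,0}$, the algorithm runs
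\begin{align*}
x_{i,k+1}&=\bP_{\mathcal{X}_{i}}[x_{i,k}-\gamma_{k}g_{i}(x_{i,k},y_{i,k})],\\
y_{i,k+1}&=y_{i,k}+\beta_{k}\sum_{j}w_{ij}(\mathcal{C}(y_{j,k})-\mathcal{C}(y_{i,k}))\\
&\quad+x_{i,k+1}-x_{i,k}.
\end{align*}
The initial point may be infeasible, provided the first gradients are defined. In any case $\bx_{k}\in\mathcal{X}$ for $k\geq1$, so our analysis starts at $k=1$.

Let $e_{i,k}=\mathcal{C}(y_{i,k})-y_{i,k}$, and let $\E_{k}$ denote expectation conditional on all compressions before iteration $k$.

\begin{assum}\label{as: comp}
Each compression uses independent randomness, is unbiased, and has mean square error at most $\sigma^{2}$. In particular, $\E_{k}[e_{i,k}]=0$ and $\E_{k}[\|e_{i,k}\|^{2}]\leq\sigma^{2}$.
\end{assum}

With $G_{k}=G(\bx_{k},\by_{k})$ and $\Delta_{k}=\bx_{k+1}-\bx_{k}$, the stacked iteration is
\begin{subequations}
\begin{align}
\bx_{k+1}&=\bP_{\mathcal{X}}[\bx_{k}-\gamma_{k}G_{k}],\label{eq: x}\\
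\by_{k+1}&=\by_{k}-\beta_{k}\bL(\by_{k}+\be_{k})+\Delta_{k}.\label{eq: y}
\end{align}
\end{subequations}
Introduce the decision error and the consensus error
\begin{equation*}
\bu_{k}=\bx_{k}-\bx^{*},\qquad\bd_{k}=\by_{k}-\mathbf{1}\otimes h(\bx_{k}).
\end{equation*}
Averaging~\eqref{eq: y} over the players and using $\by_{0}=\bx_{0}$ gives $h(\by_{k})=h(\bx_{k})$ for all $k$. Thus $\bd_{k}=\bP_{\mathcal{S}}[\by_{k}]$. Since $\bL\by_{k}=\bL\bd_{k}$, applying $\bP_{\mathcal{S}}$ to~\eqref{eq: y} yields
\begin{equation*}
\bd_{k+1}=\bP_{\mathcal{S}}[\bd_{k}-\beta_{k}\bL(\bd_{k}+\be_{k})+\Delta_{k}].
\end{equation*}
This has the same form as~\eqref{eq: x}. The joint error $\bz_{k}=\text{col}(\bu_{k},\bd_{k})$ therefore evolves by a single projection,
\begin{equation}\label{eq: joint}
\bz_{k+1}=\bP_{\mathcal{K}}[\bz_{k}-\bp_{k}-\text{col}(0,\beta_{k}\bL\be_{k})],
\end{equation}
where
\begin{equation*}
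\mathcal{K}=(\mathcal{X}-\bx^{*})\times\mathcal{S},\quad
\bp_{k}=\text{col}(\gamma_{k}G_{k},\ \beta_{k}\bL\bd_{k}-\Delta_{k}).
\end{equation*}
The closed convex set $\mathcal{K}$ contains the origin. Both $\bz_{k}$ and $\bp_{k}$ are determined before the compressions of iteration $k$, because~\eqref{eq: x} does not involve $\be_{k}$.

\section{Convergence Analysis}
This section follows the single quantity
\begin{equation*}
V_{k}=\|\bz_{k}\|^{2}=\|\bu_{k}\|^{2}+\|\bd_{k}\|^{2}.
\end{equation*}

\begin{lem}\label{lem: step}
Let Assumptions~\ref{as: graph}--\ref{as: lip} and~\ref{as: comp} hold. There is a constant $c>0$ such that, for all positive step sizes and all $k\geq1$,
\begin{equation}\label{eq: step}
\E_{k}[V_{k+1}]\leq(1-2m\gamma_{k})V_{k}+\varepsilon_{k}(1+V_{k}),
\end{equation}
where $\varepsilon_{k}=c(\alpha_{k}^{2}\beta_{k}+\gamma_{k}^{2}+\beta_{k}^{2})$.
\end{lem}
\begin{proof}
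The calculation is carried out in Appendix~\ref{app: lem}.
\end{proof}

Inequality~\eqref{eq: step} has the familiar form of a centralized stochastic gradient estimate with step $\gamma_{k}$. The network disappears because each coupling term is at most a constant times $\gamma_{k}\|\bd_{k}\|\sqrt{1+V_{k}}$, whereas the Laplacian dissipates $\lambda\beta_{k}\|\bd_{k}\|^{2}$. However large $\bd_{k}$ is, the excess is at most a constant times $\alpha_{k}^{2}\beta_{k}(1+V_{k})$. It remains to iterate.

\begin{thm}\label{thm: main}
Let Assumptions~\ref{as: graph}--\ref{as: lip} and~\ref{as: comp} hold, and suppose that
\begin{equation}\label{eq: sizes}
\sum_{k=0}^{\infty}\alpha_{k}\beta_{k}=\infty,\quad
\sum_{k=0}^{\infty}\alpha_{k}^{2}\beta_{k}<\infty,\quad
\sum_{k=0}^{\infty}\beta_{k}^{2}<\infty.
\end{equation}
Then $\E[V_{k}]\to0$. In particular, the iterates of CP-DNES satisfy
\begin{equation*}
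\lim_{k\to\infty}\E\left[\|\bx_{k}-\bx^{*}\|^{2}\right]=0.
\end{equation*}
\end{thm}
\begin{proof}
By~\eqref{eq: sizes}, $\beta_{k}$ is bounded, so $\gamma_{k}^{2}=\beta_{k}\cdot\alpha_{k}^{2}\beta_{k}$ is summable, and hence so is $\varepsilon_{k}$. Put $v_{k}=\E[V_{k}]$. We have $v_{1}<\infty$, since $\bx_{1}$ is deterministic and $\by_{1}$ is affine in $\be_{0}$. Lemma~\ref{lem: step} and $1-t\leq e^{-t}$ give
\begin{equation}\label{eq: scalar}
v_{k+1}\leq e^{-2m\gamma_{k}}v_{k}+\varepsilon_{k}(1+v_{k}).
\end{equation}
Consequently $1+v_{k+1}\leq(1+\varepsilon_{k})(1+v_{k})$, and $1+v_{k}$ never exceeds $M=(1+v_{1})\exp(\sum_{t}\varepsilon_{t})$. Iterating~\eqref{eq: scalar} from any $j\geq1$, we obtain for $k>j$
\begin{equation*}
v_{k}\leq M\exp\Big(-2m\sum_{t=j}^{k-1}\gamma_{t}\Big)+M\sum_{t=j}^{\infty}\varepsilon_{t}.
\end{equation*}
As $k\to\infty$, the first term vanishes by~\eqref{eq: sizes}. Letting $j\to\infty$ then shows that $\limsup_{k}v_{k}=0$.
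\end{proof}

Huo et al. point out that compressors with relative error can also be used~\cite[Remark~4]{huo}. In the present proof, this changes only the constant $c$.

\begin{cor}\label{cor: as}
In Theorem~\ref{thm: main}, weaken the variance bound of Assumption~\ref{as: comp} to $\E_{k}[\|e_{i,k}\|^{2}]\leq\sigma^{2}+\varphi\|y_{i,k}\|^{2}$, with any $\varphi\geq0$. Then $V_{k}\to0$ both in expectation and almost surely.
\end{cor}
\begin{proof}
The details are in Appendix~\ref{app: cor}.
\end{proof}

\begin{rem}
The full range of~\eqref{eq: sizes} includes unbounded $\alpha_{k}$. For example, take $\alpha_{k}=(k+1)^{-0.3}$ and $\beta_{k}=(k+1)^{-0.6}$, except that $\alpha_{k}=k$ and $\beta_{k}=k^{-3}$ when $k$ is a power of two. The argument in~\cite[Appendix~C]{huo} uses $\alpha_{k}\to0$ and so does not cover this choice. Lemma~\ref{lem: step} covers it without a case distinction.
\end{rem}

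\begin{rem}
Two other steps in the arXiv version of~\cite{huo} need repair and have no counterpart here. Its Appendix~B applies the contraction of $I-\beta_{k}L$ to $\by_{k}$, although this matrix fixes $\mathbf{1}$. Its Appendix~C ends with $\sum_{k}\gamma_{k}\E[\|\bu_{k}\|^{2}]<\infty$, which by itself controls only the lower limit of $\E[\|\bu_{k}\|^{2}]$.
\end{rem}

\section{Conclusion and Future Work}
The mean square convergence of CP-DNES follows from one inequality for the joint error, obtained by treating the decision and consensus updates as one projection. The argument holds under the original step size conditions and dispenses with bounded gradients.

Lemma~\ref{lem: step} spends the faster decay of the consensus error on the coupling terms, so it is not designed to give sharp rates. It would be useful to know whether an equally short argument gives such rates, or covers the event-triggered schemes of~\cite{zhao,meng}.

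\appendix

\subsection{Proof of Lemma~\ref{lem: step}}\label{app: lem}
Fix $k\geq1$ and omit it from the subscripts. Let $r=\sqrt{1+V}$, so that $1$, $\|\bu\|$ and $\|\bd\|$ are all at most $r$. Assumption~\ref{as: lip} gives $\|G-\Phi(\bx)\|\leq L_{g}\|\bd\|$. With $B=\|\Phi(\bx^{*})\|+\sqrt{N}L_{\phi}+L_{g}$, it follows that
\begin{equation}\label{eq: growth}
\|G\|\leq Br,\qquad\|\Delta\|\leq\gamma\|G\|\leq B\gamma r.
\end{equation}
The first bound uses Assumption~\ref{as: mono}, and the second uses~\eqref{eq: x} and $\bx=\bP_{\mathcal{X}}[\bx]$.

The projection in~\eqref{eq: joint} does not increase norms, because $0\in\mathcal{K}$. As the noise has conditional mean zero, expanding the square gives
\begin{equation}\label{eq: expand}
\E_{k}[V_{k+1}]\leq V-2\bz^{\top}\bp+\|\bp\|^{2}+N\sigma^{2}\|L\|^{2}\beta^{2}.
\end{equation}
By~\eqref{eq: growth}, $\|\bp\|^{2}\leq(3B^{2}\gamma^{2}+2\|L\|^{2}\beta^{2})r^{2}$. For the inner product, put $\kappa=m+L_{g}+B$. Then
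\begin{align*}
\bz^{\top}\bp&=\gamma\bu^{\top}G+\beta\bd^{\top}\bL\bd-\bd^{\top}\Delta\\
&\geq m\gamma\|\bu\|^{2}+\lambda\beta\|\bd\|^{2}-(L_{g}+B)\gamma r\|\bd\|\\
&\geq m\gamma V+\beta\left(\lambda\|\bd\|^{2}-\kappa\alpha r\|\bd\|\right)\\
&\geq m\gamma V-\frac{\kappa^{2}}{4\lambda}\alpha^{2}\beta r^{2}.
\end{align*}
The first inequality writes $G=\Phi(\bx)+(G-\Phi(\bx))$ and applies~\eqref{eq: gap},~\eqref{eq: mono} and~\eqref{eq: growth}. The second uses $\|\bu\|^{2}=V-\|\bd\|^{2}\geq V-r\|\bd\|$. The third completes the square in $\|\bd\|$. Substituting into~\eqref{eq: expand} and recalling that $r^{2}=1+V\geq1$ proves~\eqref{eq: step} with
\begin{equation*}
c=\max\left\{\frac{\kappa^{2}}{2\lambda},\ 3B^{2},\ (2+N\sigma^{2})\|L\|^{2}\right\}.
\end{equation*}

\subsection{Proof of Corollary~\ref{cor: as}}\label{app: cor}
In the notation of Appendix~\ref{app: lem}, $\|\by\|\leq\|\bd\|+\|\bx\|\leq(2+\|\bx^{*}\|)r$. Hence
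\begin{equation*}
\E_{k}[\|\be\|^{2}]\leq\left(N\sigma^{2}+\varphi(2+\|\bx^{*}\|)^{2}\right)r^{2}.
\end{equation*}
Using this bound in place of $N\sigma^{2}$ in~\eqref{eq: expand} gives~\eqref{eq: step} with a larger $c$. The error $\be_{0}$ still has a finite second moment, so the proof of Theorem~\ref{thm: main} yields $\E[V_{k}]\to0$.

For the almost sure statement only, we quote the Robbins--Siegmund theorem~\cite{rs} in the following form. If a nonnegative, integrable, adapted sequence satisfies $\E_{k}[V_{k+1}]\leq(1+\varepsilon_{k})V_{k}+\varepsilon_{k}$ with summable constants $\varepsilon_{k}\geq0$, then it converges almost surely to a finite limit. This applies by~\eqref{eq: step}, and the limit is zero by Fatou's lemma.

\end{document}
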